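# Locality Gaps of Multiswap k-Median and Facility Location in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arya, Garg, Khandekar, Meyerson, Munagala, and Pandit proved that local search has locality gap $3+2/p$ for k-median with $p$ simultaneous swaps, and locality gap 3 for uncapacitated facility location. Both values are tight in general metrics. We study how far they can be improved when the clients and a given finite set of candidate facilities lie in a Euclidean space of arbitrary dimension.

For k-median we construct, for every fixed $p$, a local optimum costing more than $9/4$ times the optimum. We also show that for $p\ge3$ the gap is below 3 and at most $2.379+O(1/p)$.

For facility location the gap is exactly $\sqrt5$, even if a move may open any fixed number $p$ of facilities. If the search scales the opening costs by $\alpha\ge1$ and $p\ge6$, the gap is exactly $\max\{\alpha+\sqrt2-1,\ 1+(\sqrt5-1)/\alpha\}$. The best guarantee obtainable from scaling and moves of bounded size is therefore $1.8568\ldots$.

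**Key words.** local search, locality gap, k-median, facility location, Euclidean space

## 1. Introduction.

In k-median and in uncapacitated facility location (UFL), one opens facilities so that clients are close to them. The first problem limits the number of open facilities, and the second charges for each one. Local search solves either problem by exchanging a few facilities at a time until no exchange helps. Its *locality gap* is the supremum of the ratio between the cost of a local optimum and the optimum cost.

Improving on Korupolu, Plaxton, and Rajaraman [15], Arya et al. [2] determined this gap in general metrics. It is $3+2/p$ for k-median with swaps of size $p$, and 3 for UFL with additions, deletions, and swaps. With the cost scaling of Charikar and Guha [4], they obtained $1+\sqrt2$ for UFL. Their tight examples are graph metrics in which many triangle inequalities hold with equality at once. In clustering applications the distances are often Euclidean, and it is natural to ask what the same algorithms achieve there.

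In fixed dimension, sufficiently large swaps give an approximation scheme for k-median [9, 11], but the swap size grows with the dimension. For k-means in high dimension, Kanungo et al. [14] showed that the multiswap gap tends to 9. Their argument uses the centroid identity for squared distances. For unsquared distances we know of no published dimension-free bound below 3 for the unscaled procedures of [2]. Cohen-Addad et al. [7] obtain $2.836+\epsilon$ for metric k-median by running local search on a modified objective.

Other methods have made use of Euclidean geometry. Primal-dual algorithms gave ratios 2.633 [1] and 2.406 [5] for Euclidean k-median, and Lee and Shin [16] improved slightly on Li's ratio 1.488 [17] for Euclidean UFL. Metric k-median now has a $(2+\epsilon)$-approximation [6], and recent preprints [13, 18] address the approximation thresholds of both metric problems. Our subject is the locality gap, and we claim no new approximation ratio for either problem.

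**Our results.** All statements concern a given finite set of candidate facilities in Euclidean space. The upper bounds hold in every dimension. In the lower bounds the dimension may grow.

1. For k-median, the $p$-swap gap exceeds $9/4$ for every $p$ (Theorem 3.5). For $p\ge3$ it is at most
$$1+\frac{1.2473}{0.9045-1/(p+1)}$$
(Theorem 3.2). The limit as $p\to\infty$ thus lies between $2.25$ and $2.379$. The unmodified algorithm of [2] has gap below 3 for $p\ge3$, and below the ratio 2.406 of [5] for $p\ge57$.

2. For UFL, the procedure of [2] has gap exactly $\sqrt5$. The gap stays the same if a move may open up to $p$ facilities, for any fixed $p$, and close any number. Since $\sqrt5<9/4$, the two problems have different limiting gaps in Euclidean space, although both limits are 3 in general metrics.

3. For UFL with opening costs scaled by $\alpha\ge1$ and $p\ge6$, the gap is exactly $\max\{\alpha+\sqrt2-1,\ 1+(\sqrt5-1)/\alpha\}$. Its minimum is $1.8568\ldots$, and no choice of $\alpha>0$ and fixed $p$ does better. For the original moves of [2], the gap under the best scaling lies between 1.889 and 1.915 (Theorem 4.4).

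The analyses in [12, 14] reroute the clients of an optimal facility to the nearest facility of the local optimum, and [7] randomizes between the two nearest. We use a distribution over all local facilities, defined by a quadratic program. As in [16], the saving comes from the fact that rerouting cannot be as bad as the triangle inequality allows in many directions at once. The test swaps for k-median are those of [2, 12]. The example with ratio above $9/4$ combines two layers of a hypercube with a regular graph of large girth drawn on the edges of another hypercube.

Section 2 fixes notation and proves the geometric lemmas. Section 3 treats k-median, section 4 treats UFL, and section 5 lists the remaining questions.

## 2. Notation and preliminaries.

The clients $C$ and candidate facilities $F$ are finite families of points in $\mathbb R^d$, and points may coincide. We write $|x|$ for the Euclidean norm. A solution is a nonempty subset of $F$, and each client uses a nearest open facility.

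Throughout, $S$ is a local optimum and $O$ is a solution with which we compare it. Client $j$ is served by $s_j\in S$ at distance $S_j$, and by $o_j\in O$ at distance $O_j$. The sets of clients served by $s$ and by $o$ are $N_S(s)$ and $N_O(o)$. Put
$$m_j=\min(S_j,O_j),\qquad g_j=S_j-m_j,\qquad r_j=O_j-m_j,$$
$$G_o=\sum_{j\in N_O(o)}g_j,\qquad G=\sum_{j\in C}g_j,\qquad R=\sum_{j\in C}r_j.$$
The service cost of $S$ minus that of $O$ is $G-R$. Also $\max(S_j,O_j)=m_j+g_j+r_j$.

The first lemma replaces a point $z$ by a random point of a set $P$. The caps $u$ will be needed only for UFL.

**Lemma 2.1 (projection).** *Let $z\in\mathbb R^d$ and $t>0$. Let $P$ be a finite family of points with caps $u(y)\ge0$ satisfying $\sum_{y\in P}u(y)\ge1$. There is a probability distribution $\mu\le u$ on $P$ such that, for every $q\in P$ with $\mu(q)<u(q)$ and every $x\in\mathbb R^d$,*
$$\mathbb E_{y\sim\mu}|x-y|^2\le|x-q|^2+\frac{\big((t+1)|x-z|+|x-q|\big)^2}{2t}.$$

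*Proof.* Translate so that $z=0$. Among the probability distributions $\mu\le u$, choose one minimizing
$$\mathbb E|y|^2+\tfrac1t|\bar y|^2,\qquad\text{where }\bar y=\mathbb Ey.$$
If $\mu(q)<u(q)$, then $(1-\epsilon)\mu+\epsilon\delta_q$ is feasible for small $\epsilon>0$. The derivative of the objective at $\epsilon=0$ is therefore nonnegative, which gives
$$\mathbb E|y|^2-|q|^2\le\tfrac2t\langle q-\bar y,\bar y\rangle.$$
Using this and $4\langle a,b\rangle\le|a+b|^2$, we obtain
$$\begin{aligned}\mathbb E|x-y|^2-|x-q|^2&=\mathbb E|y|^2-|q|^2+2\langle q-\bar y,x\rangle\\&\le\tfrac2t\langle q-\bar y,\ \bar y+tx\rangle\le\frac{|q+tx|^2}{2t}.\end{aligned}$$
Finally, $|q+tx|\le|q-x|+(t+1)|x|$. ∎

Define
$$\kappa_t=\sqrt{1+\frac{(t+2)^2}{2t}}-1,\qquad\tau_t=\sqrt{1+\frac1{2t}}-1,\qquad\theta_t=\sqrt{1+\frac{(t+1)^2}{2t}}-\kappa_t.$$
We need these constants for two values of $t$, and we abbreviate $\kappa=\kappa_2$.

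| $t$ | $\kappa_t$ | $\tau_t$ | $\theta_t$ |
|---|---|---|---|
| $2$ | $\sqrt5-1$ | $<0.119$ | $<0.567$ |
| $5/2$ | $<1.2473$ | $<0.0955$ | $<0.611$ |

**Lemma 2.2 (rerouting).** *For every $t>0$ and $o\in O$ there is a distribution $\mu_o$ on $S$ such that every $j\in N_O(o)$ satisfies*
$$\mathbb E_{s\sim\mu_o}\max(O_j,|j-s|)-S_j\le\kappa_tO_j+\tau_tg_j+\theta_tr_j.$$

*Proof.* Apply Lemma 2.1 with $z=o$, $P=S$, and $u\equiv2$. No cap is reached, so we may take $x=j$ and $q=s_j$. Since $|j-s|\ge S_j$ for all $s\in S$,
$$\max(O_j,|j-s|)^2\le|j-s|^2+\max(O_j,S_j)^2-S_j^2.$$
By Jensen's inequality, $\mathbb E\max(O_j,|j-s|)$ is at most the length of the plane vector
$$\Big(\max(O_j,S_j),\ \frac{(t+1)O_j+S_j}{\sqrt{2t}}\Big)=m_j\Big(1,\frac{t+2}{\sqrt{2t}}\Big)+g_j\Big(1,\frac1{\sqrt{2t}}\Big)+r_j\Big(1,\frac{t+1}{\sqrt{2t}}\Big).$$
This length is at most $(1+\kappa_t)m_j+(1+\tau_t)g_j+(\kappa_t+\theta_t)r_j$. Subtract $S_j=m_j+g_j$ and use $O_j=m_j+r_j$. ∎

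## 3. The k-median problem.

Here a solution has at most $k$ facilities, and $cost(S)=\sum_jS_j$.

### 3.1. Local search with multiswaps.

A swap $\langle X,Y\rangle$, where $X\subseteq S$, $Y\subseteq F$, and $|X|=|Y|\le p$, replaces $S$ by $(S\setminus X)\cup Y$. The search keeps $k$ facilities open and stops when no swap lowers the cost. We allow $Y$ to meet $S$. This does not change the local optima, since additional facilities never increase the cost.

### 3.2. The analysis.

Let $p\ge3$, and let $O$ be an optimum solution, padded so that $|O|=k$. Fix any map $\sigma:O\to S$ and define
$$\ell_j=\max(O_j,|j-\sigma(o_j)|)-S_j,\qquad L_s=\sum_{j\in N_S(s)}\ell_j.$$
Note that $\ell_j\ge r_j\ge0$.

**Lemma 3.1.** *For every map $\sigma$, we have $\frac p{p+1}G\le\sum_j\ell_j$.*

*Proof.* Consider a swap $\langle X,Y\rangle$ with $\sigma^{-1}(X)\subseteq Y\subseteq O$. We bound the change in the cost of each client $j$.

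1. If $s_j\in X$ and $o_j\notin Y$, then $\sigma(o_j)$ stays open, so the change is at most $\ell_j$.
2. If $s_j\in X$ and $o_j\in Y$, it is at most $O_j-S_j=r_j-g_j\le\ell_j-g_j$.
3. If $s_j\notin X$, it is at most $-g_j$ when $o_j\in Y$, and at most 0 otherwise.

Local optimality thus gives
$$\sum_{o\in Y}G_o\le\sum_{s\in X}L_s.\tag{1}$$

Let $q_s=|\sigma^{-1}(s)|$ and $\Gamma_s=\sum_{o\in\sigma^{-1}(s)}G_o$. Call $s$ *free* if $q_s=0$. Because $|S|=|O|$, the number of free facilities is $\sum_{s:q_s\ge1}(q_s-1)$. Let $\bar L$ be the average of $L_s$ over the free facilities, or 0 if there are none.

Suppose $1\le q_s\le p$. Take $Y=\sigma^{-1}(s)$, and let $X$ consist of $s$ and a uniformly random set of $q_s-1$ free facilities. Averaging (1) gives
$$\Gamma_s\le L_s+(q_s-1)\bar L.$$

Suppose $q_s>p$. Swapping a random free facility for a single $o\in\sigma^{-1}(s)$ gives $G_o\le\bar L$. Hence
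$$\frac p{p+1}\Gamma_s\le\frac{q_s-1}{q_s}\Gamma_s\le(q_s-1)\bar L.$$

In both cases $\frac p{p+1}\Gamma_s\le L_s+(q_s-1)\bar L$. Summing over the facilities that are not free gives $\frac p{p+1}G\le\sum_{s\in S}L_s$. ∎

Now draw each $\sigma(o)$ from the distribution $\mu_o$ of Lemma 2.2 with $t=5/2$. Taking expectations in Lemma 3.1 gives
$$\Big(0.9045-\frac1{p+1}\Big)G\le1.2473\,cost(O)+0.611\,R.$$
For $p\ge3$ the coefficient of $G$ is at least $0.6545$, which exceeds the coefficient of $R$. Since $cost(S)-cost(O)=G-R$, we have proved the upper bound.

**Theorem 3.2.** *For $p\ge3$, the locality gap of $p$-swap local search for Euclidean k-median is at most*
$$1+\frac{1.2473}{0.9045-1/(p+1)}.$$
*This is less than $2.906$, and its limit as $p\to\infty$ is less than $2.379$.*

### 3.3. A lower bound for every swap size.

If Lemma 2.2 held for $t=2$ without the term $\tau_tg_j$, the same argument would give the limit $\sqrt5$. We now show that the true limit is larger.

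Fix $p\ge1$. A *block* is a Euclidean instance whose facilities are partitioned into two sets $S$ and $O$, with $|S|>p$. The two sets may have different sizes. A block is *stable* if
$$cost((S\setminus X)\cup Y)-cost(S)\ge112\,(|X|-|Y|)\tag{2}$$
for all $X\subseteq S$ and $Y\subseteq O$ with $|X|,|Y|\le p$. Thus 112 acts as a common price per facility.

In our first block the two solutions cost the same, but $S$ uses more facilities. In the second, $O$ uses more facilities and is much cheaper.

**The first block.** Choose integers $b>p$ and $n\ge2b$, and put $h=112/(\kappa(b-p))$. In the cube $\{0,2h\}^n$, let $S$ consist of the vertices with $b$ nonzero coordinates, and let $O$ consist of those with $b-1$. Place a client at the midpoint of every cube edge joining $S$ to $O$. (Clients on grid edges appear in the example of [14], and consecutive layers of the cube appear in the hardness constructions of [8].)

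**Lemma 3.3.** *The first block is stable and has $cost(S)=cost(O)$. For suitable $b$ and $n$, this cost is less than $\frac{272}3(|S|-|O|)$.*

*Proof.* A client is at distance $h$ from both ends of its edge and at distance at least $\sqrt5h$ from every other vertex. So the two costs agree, and no move benefits any client.

Each $s\in X$ serves $b$ clients. For at least $b-p$ of them, the other end of the edge is not in $Y$. The cost therefore rises by at least $\kappa h(b-p)|X|=112|X|$, which gives (2).

We have $cost(S)=bh|S|$ and $|O|/|S|=b/(n-b+1)$. Taking $n=b^2$ and letting $b\to\infty$,
$$\frac{cost(S)}{|S|-|O|}\to\frac{112}\kappa=28(\sqrt5+1)<90.61<\frac{272}3.\qquad∎$$

**The second block.** We need a 17-regular subgraph $H$ of a hypercube with girth greater than $p$. The standard mod-2 homology cover, used for example in [3], provides one as follows.

By Erdős and Sachs [10], there is a finite 17-regular graph $(V_0,E_0)$ of girth greater than $p$. Fix $v_0\in V_0$. For $x\in\mathbb F_2^{E_0}$, let $\partial x\in\mathbb F_2^{V_0}$ record the degree parities of the edge set $x$. The vertices of $H$ are those $x$ for which $\partial x=1_{v_0}+1_v$ for some $v\in V_0$. This vertex $v=v(x)$ is unique.

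Join $x$ to $x+1_e$ for each of the 17 edges $e$ at $v(x)$. Then $v(x+1_e)$ is the other end of $e$, so $H$ is a 17-regular subgraph of the cube. A cycle of $H$ maps to a nonbacktracking closed walk of the same length. Hence $H$ has girth greater than $p$.

Scale the cube to side length 29, and let $S$ be the vertex set of $H$. Each edge $e$ of $H$ joins a vertex $u$ of even Hamming weight to a vertex $v$ of odd Hamming weight. Along this edge we place the following points.

| Distance from $u$ | 0 | 14 | 18 | 29 |
|---|---|---|---|---|
| Facility | $u$ | $o_e$ | | $v$ |
| Number of clients | | 7 | 1 | |

Let $O$ be the set of all facilities $o_e$.

**Lemma 3.4.** *The second block is stable. If $H$ has $M$ edges, then $cost(S)=109M$, $cost(O)=4M$, and $|O|-|S|=15M/17$.*

*Proof.* Cube edges with a common end are orthogonal, and disjoint cube edges are at distance at least 29. The distances from the clients on $e=uv$ are therefore as follows.

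- The seven coincident clients are at distance 0 from $o_e$ and 14 from $u$. Every other facility is at distance at least $\min(15,14\sqrt2)=15$.
- The single client is at distance 4 from $o_e$ and 11 from $v$. Every other facility is at distance at least $\min(18,\sqrt{11^2+15^2})=18$.

This gives the stated costs. Regularity gives $|S|=2M/17$.

Now close $X$ and open $Y$. If $o_e\in Y$, the clients on $e$ save 105 in total. If $o_e\notin Y$, their cost rises by at least 7 for each end of $e$ that lies in $X$.

Let $I$ be the number of pairs $(s,o_e)\in X\times Y$ in which $s$ is an end of $e$. These pairs form a forest on $X\cup Y$, because a cycle among them would give a cycle of $H$ with at most $p$ vertices. So $I\le|X|+|Y|$, and the change in cost is at least
$$7(17|X|-I)-105|Y|\ge112(|X|-|Y|).\qquad∎$$

**Combining the blocks.** Let $D_1=|S|-|O|$ in the first block and $D_2=|O|-|S|$ in the second. Take $D_2$ copies of the first block and $D_1$ copies of the second, at mutual distances larger than all their diameters. The unions $S$ and $O$ then have the same size, which we take as $k$.

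After any swap, every block still has an open facility, so every client is served within its own block. Summing (2) over the blocks shows that $S$ is a local optimum.

Let $z$ be the total cost of the first blocks divided by the total number of edges in the second blocks. Lemmas 3.3 and 3.4 give $z<\frac{272}3\cdot\frac{15}{17}=80$. Consequently
$$\frac{cost(S)}{cost(O)}=\frac{109+z}{4+z}>\frac{189}{84}=\frac94.$$

**Theorem 3.5.** *For every $p\ge1$ there is a Euclidean k-median instance, with a finite set of candidate facilities, in which a $p$-swap local optimum costs more than $9/4$ times the optimum.*

## 4. Uncapacitated facility location.

Facility $i$ now has an opening cost $f_i\ge0$. Write $cost_f(S)=\sum_{s\in S}f_s$, $cost_s(S)=\sum_jS_j$, and $cost(S)=cost_f(S)+cost_s(S)$.

### 4.1. A local search procedure.

The procedure has two parameters, $p\ge1$ and $\alpha>0$. A move closes at most one facility and opens at most $p$. It is accepted if it lowers $\alpha\,cost_f+cost_s$. For $p=1$ these are the moves of [2], and $\alpha$ is the scaling factor of [4].

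Let $\rho(p,\alpha)$ be the Euclidean locality gap of this procedure, measured in the unscaled cost. The local optima in our examples consist of a single facility. All our bounds therefore remain valid if a move may close any number of facilities.

### 4.2. The analysis.

Assume that $\alpha\ge1$. Set $c=9/16$ if $p\le5$, and $c=\sqrt2-1$ if $p\ge6$. The first lemma is the usual consequence of additions [2, 15].

**Lemma 4.1 (service cost).** *For every $o\in O$ we have $G_o\le\alpha f_o$.*

*Proof.* Opening $o$ costs at most $\alpha f_o$ and saves each $j\in N_O(o)$ at least $g_j$. ∎

**Lemma 4.2 (facility cost).**
$$\alpha\,cost_f(S)\le\alpha\,cost_f(O)+\kappa\,cost_s(O)-(1-c)G+R.$$

*Proof.* Take the distributions $\mu_o$ of Lemma 2.2 with $t=2$. For each $s\in S$ we construct a random set $Y\subseteq O$ with
$$|Y|\le p,\qquad\Pr[o\in Y]\le\mu_o(s)\quad\text{for all }o\in O,$$
and test the move that closes $s$ and opens $Y$. The set $Y$ comes from projecting $s$ back onto $O$, with caps determined by the numbers $\mu_o(s)$.

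*The random move.* Fix $s$. If $p\le5$, we use one round, with parameter $t=2$ and $a=1$ draw. If $p\ge6$, we use three rounds, with parameters $t=1,\frac32,2$ and $a=2$ draws in each. All draws are independent, and $Y$ is the set of facilities drawn.

Let $\pi(o)$ be the probability that $o$ has not yet been drawn. Initially $\pi(o)=1$, and we maintain $\pi(o)\ge1-\mu_o(s)$. At the start of a round, define $u(o)\in[0,1]$ by
$$\pi(o)(1-u(o))^a=1-\mu_o(s),$$
taking $u(o)=0$ if $\pi(o)=0$. The draws of the round use a distribution $\nu$ chosen as follows.

- If $\sum_ou(o)\ge1$, then $\nu$ is given by Lemma 2.1 with $z=s$, $P=O$, caps $u$, and the parameter $t$ of the round.
- Otherwise $\nu=u$, and with the remaining probability a draw yields nothing.

The round multiplies $\pi(o)$ by $(1-\nu(o))^a$, which preserves the invariant.

Call $o$ *saturated* if at the end $\Pr[o\in Y]=\mu_o(s)$. If $o$ is not saturated, then $\nu(o)<u(o)$ in every round. In that case every round used Lemma 2.1, and its conclusion applies to $q=o$.

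*Reassigning the clients of $s$.* For $j\in N_S(s)$, let $A_j=\max(O_j,S_j)$. Define $Z_j=A_j$ if $o_j\in Y$. Otherwise let $Z_j$ be the service cost of $j$ after the move. Since $A_j-g_j=O_j$, the cost of $j$ changes by at most
$$Z_j-S_j-g_j\mathbf 1[o_j\in Y].$$
We claim that
$$\mathbb EZ_j-S_j\le\kappa O_j+cg_j+r_j.\tag{3}$$
As $S_j+r_j=O_j+g_j$, this is equivalent to
$$\mathbb EZ_j\le B_j:=\sqrt5\,O_j+(1+c)g_j.\tag{4}$$

Suppose first that $o_j$ is saturated. With probability $\mu_{o_j}(s)$ we have $Z_j=\max(O_j,|j-s|)$. Otherwise $Z_j\le|j-s'|$ for every $s'\in S\setminus\{s\}$. Thus
$$\mathbb EZ_j\le\mathbb E_{s'\sim\mu_{o_j}}\max(O_j,|j-s'|).$$
Lemma 2.2 gives (3), because $\tau_2<c$ and $\theta_2<1$.

Now suppose that $o_j$ is not saturated. Consider any one round, with parameter $t$ and distribution $\nu$, and put
$$w=1-\nu(o_j),\qquad\pi=\Pr[o_j\notin Y],\qquad H_t=\frac{((t+1)S_j+O_j)^2}{2t}.$$
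Then $0<\pi\le w^a$, and Lemma 2.1 gives $\mathbb E_{y\sim\nu}|j-y|^2\le O_j^2+H_t$.

Conditioned on $o_j\notin Y$, the first draw of this round has the distribution of $\nu$ conditioned on $y\ne o_j$. Its mean squared distance from $j$ is at most
$$\frac{O_j^2+H_t-(1-w)O_j^2}w=O_j^2+\frac{H_t}w.$$
Therefore
$$\mathbb EZ_j\le(1-\pi)A_j+\pi\sqrt{O_j^2+H_t/w}.\tag{5}$$

*Case $p\le5$.* Here $\pi=w$ and $t=2$. We expand in $m_j,g_j,r_j$ and use the triangle inequality in the plane:
$$\begin{aligned}\mathbb EZ_j&\le(1-w)A_j+\sqrt{w^2O_j^2+w(3S_j+O_j)^2/4}\\&\le m_j\big(1-w+\sqrt{w^2+4w}\big)+g_j\big(1-w+\tfrac32\sqrt w\big)+r_j\big(1-w+\sqrt{w^2+w/4}\big).\end{aligned}$$
The first coefficient is increasing in $w$, so it is at most $\sqrt5$. The third is at most the first. The second equals $\frac{25}{16}-(\sqrt w-\frac34)^2$. This proves (4).

*Case $p\ge6$.* Here $B_j=\sqrt5O_j+\sqrt2g_j$. We first show that one of the three rounds satisfies
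$$\sqrt{O_j^2+H_t}\le B_j.\tag{6}$$
If $O_j\ge S_j$, take $t=2$. Otherwise normalize $S_j=1$ and write $O_j=x\in[0,1]$. The left side of (6) is convex in $x$, and the right side is the linear function $\sqrt2+(\sqrt5-\sqrt2)x$. It therefore suffices to check the endpoints of the following intervals.

| Interval | $t$ | Left side at the endpoints | Right side at the endpoints |
|---|---|---|---|
| $[0,\frac13]$ | $1$ | $\sqrt2$, $\ <1.684$ | $\sqrt2$, $\ >1.688$ |
| $[\frac13,\frac12]$ | $\frac32$ | $<1.670$, $\ <1.803$ | $>1.688$, $\ >1.825$ |
| $[\frac12,1]$ | $2$ | $<1.821$, $\ \sqrt5$ | $>1.825$, $\ \sqrt5$ |

Apply (5) to a round satisfying (6). Since $B_j\ge\sqrt2A_j$ and $\pi\le w^2$,
$$\mathbb EZ_j\le A_j+\pi\big(B_j/\sqrt w-A_j\big)\le A_j+B_jw^{3/2}-A_jw^2.$$
The last expression is nondecreasing for $w\in[0,1]$, because $\frac32B_j\ge2A_j$. At $w=1$ it equals $B_j$. This proves (4), and hence (3), in all cases.

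*Summing the moves.* A client $j\notin N_S(s)$ changes its cost by at most $-g_j\mathbf 1[o_j\in Y]$. By local optimality and (3),
$$\alpha f_s\le\sum_{o\in O}\Pr[o\in Y]\,(\alpha f_o-G_o)+\sum_{j\in N_S(s)}(\kappa O_j+cg_j+r_j).$$
By Lemma 4.1, we may replace $\Pr[o\in Y]$ by its upper bound $\mu_o(s)$. Summing over $s\in S$ and using $\sum_s\mu_o(s)=1$ completes the proof. ∎

Divide Lemma 4.2 by $\alpha$ and add $cost_s(S)=cost_s(O)+G-R$. This gives
$$cost(S)\le cost_f(O)+\Big(1+\frac\kappa\alpha\Big)cost_s(O)+\Big(1-\frac{1-c}\alpha\Big)G-\Big(1-\frac1\alpha\Big)R.$$
As $\alpha\ge1$, we may discard the last term and substitute $G\le\alpha\,cost_f(O)$ from Lemma 4.1.

**Theorem 4.3.** *Let $\alpha\ge1$. In a Euclidean UFL instance, every local optimum $S$ and every solution $O$ satisfy*
$$cost(S)\le(\alpha+c)\,cost_f(O)+\Big(1+\frac{\sqrt5-1}\alpha\Big)cost_s(O),$$
*where $c=9/16$ for $1\le p\le5$ and $c=\sqrt2-1$ for $p\ge6$.*

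### 4.3. Tight examples.

The following examples work for every $\alpha>0$. In each, $S=\{s\}$ with $s$ at the origin, and $O$ consists of all the other facilities. Let $n>p$, and let $e_1,\dots,e_n$ be orthonormal.

1. This is a Euclidean version of the star in [2, section 4.3]. Place a client at each $e_i$ and a facility of cost 0 at each $2e_i$. Let $f_s=\kappa(n-p)/\alpha$. Additions save nothing. A move that closes $s$ saves $\alpha f_s$, but it raises the distance of at least $n-p$ clients from 1 to $\sqrt5$. So $S$ is a local optimum, and
$$\frac{cost(S)}{cost(O)}=\frac{n+\kappa(n-p)/\alpha}n\to1+\frac\kappa\alpha\qquad(n\to\infty).$$

2. Place a client and a facility of cost 1 at each $\alpha e_i$. Let $f_s=(\sqrt2-1)(n-p)$. Each opened facility has scaled cost $\alpha$ and saves its own client $\alpha$. Closing $s$ saves $\alpha f_s$, but it raises the distance of at least $n-p$ clients from $\alpha$ to $\sqrt2\alpha$. So $S$ is a local optimum, and
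$$\frac{cost(S)}{cost(O)}=\frac{\alpha n+(\sqrt2-1)(n-p)}n\to\alpha+\sqrt2-1.$$

3. For $p=1$, place a client and a facility of cost 1 at each of $\pm\alpha e_1$, and let $f_s=1$. Every addition or swap leaves the scaled cost unchanged. The ratio is $(2\alpha+1)/2=\alpha+\frac12$.

We now compare these ratios with Theorem 4.3. For $1\le\alpha\le1.35$ we have $\alpha+\frac9{16}\le1+\kappa/\alpha$. In each bound, the best scaling is the one that makes the increasing and decreasing terms equal.

**Theorem 4.4.** *The Euclidean locality gap $\rho(p,\alpha)$ for UFL satisfies the following.*

1. *For all $p\ge1$ and $1\le\alpha\le1.35$, we have $\rho(p,\alpha)=1+(\sqrt5-1)/\alpha$. In particular, the unscaled gap is exactly $\sqrt5$.*
2. *For all $p\ge1$ and $\alpha>0$,*
$$\rho(p,\alpha)\ge\max\Big\{\alpha+\sqrt2-1,\ 1+\frac{\sqrt5-1}\alpha\Big\},$$
*with equality when $p\ge6$ and $\alpha\ge1$. Hence*
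$$\min_{p,\alpha}\rho(p,\alpha)=\frac{\sqrt2+\sqrt{2+4\sqrt5-4\sqrt2}}2=1.8568\ldots,$$
*attained at $p=6$ and $\alpha=1.4426\ldots$.*
3. *For $p=1$, we have $1.889<\inf_{\alpha>0}\rho(1,\alpha)<1.915$.*

## 5. Conclusions and open problems.

Euclidean geometry lowers the limiting gap 3 of [2] for both problems, by different amounts. For UFL we determined the unscaled gap, and the best gap attainable with scaling and a bounded number of openings per move.

For k-median we did not determine the limit, which lies in $[2.25,2.379]$. Our upper bound closes at most one non-free facility per swap, whereas the example must also withstand swaps along whole subtrees of $H$. An analysis that uses such swaps may narrow the interval.

The example for $9/4$ also relies on a prescribed set of candidate facilities. We do not know whether this lower bound persists when medians may be placed anywhere in the space. For UFL, the exact value of $\rho(p,\alpha)$ for $p\le5$ and large $\alpha$ remains open.
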